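# On Constant-Factor Scheduling of Ring-All-Reduce Jobs in GPU Clusters with Communication Contention

Claude

*Autonomous unpublished manuscript*

## Abstract

A ring-all-reduce (RAR) training job slows down when it spans more servers and when it shares their links with other jobs. Yu, Ji, Rajan and Liu (MobiHoc 2022) modeled both effects and gave a makespan approximation ratio of $n_g\varphi u/l$. Here $n_g$ is the largest job size, $\varphi$ is the worst slowdown that a schedule can cause, and $u/l$ measures the error in estimating running times. Each factor can be arbitrarily large. We prove three results for their model: i) a deterministic polynomial-time algorithm has the absolute ratio 276, for all server capacities, job sizes and contention functions; ii) ratio $1+\varepsilon$ is achievable when servers have a bounded number of GPUs and each job is either of bounded size or small relative to the cluster; and iii) no ratio below 2 is achievable in general unless P = NP.

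## 1 Introduction

**Background and Motivation:** In a multi-tenant GPU cluster, the speed of an RAR job depends on its own placement and on those of its neighbors. Yu et al. [1] formalized the resulting makespan problem as RAR-DDLS. Their main theorem states that their algorithm SJF-BCO is $n_g\varphi u/l$-approximate. The factor $\varphi$ is the largest ratio between the running times of one job in two schedules, and their time estimates lie between $l$ and $u$ times the true values.

The factor $\varphi$ charges every job for its worst possible placement. It is unbounded even for two-GPU jobs, since links between servers can be arbitrarily slower than links inside them. We ask whether careful placement can remove it, together with the other two factors.

**Technical Challenges:** *First*, an optimal schedule may accept contention in order to pack jobs tightly, and the contention a job sees changes while it runs. *Second*, when servers differ in size, the jobs cannot all have their fastest placements, since these use the same large servers. *Third*, a job may need nearly all of the large servers at once. Total GPU time does not capture the conflicts among such jobs.

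**Our Contributions:**

- We give a polynomial-time 276-approximation for all instances (Theorem 6). To our knowledge, this is the first constant ratio for RAR-DDLS. The main new step gives each job that exceeds every server one fixed interval of servers, and bounds the overlap of these intervals against an optimal schedule.
- We give an approximation scheme for servers of bounded capacity, when each job has bounded size or requests a sufficiently small fraction of the cluster (Theorem 11). This covers the setting simulated in [1], where servers and jobs have at most 32 GPUs.
- We show that a ratio below 2 is NP-hard to achieve in general (Theorem 1). Thus Theorem 6 is optimal up to the value of the constant.

Section 2 discusses earlier work, and Section 3 collects background. Section 4 defines the problem. Sections 5 and 6 present and analyze the general algorithm. Section 7 gives the approximation scheme, and Section 8 concludes.

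## 2 Related Work

Wang et al. [2] studied contention among training jobs and proposed heuristics. GADGET [3] has a guarantee for RAR jobs, but reserves bandwidth for each job. After [1], Luo et al. [4] analyzed total completion time on identical servers with reserved bandwidth. Their ratio also grows with the worst placement slowdown.

For parallel jobs with fixed durations on one pool of processors, the list scheduling of Garey and Graham [5] finishes within twice the larger of the longest duration and the average load (see also [6]). Applied to the realized durations, this gives ratio $2\varphi$ for RAR-DDLS. Removing $\varphi$ is therefore the real difficulty. Jansen and Thöle [7] gave an approximation scheme for a pool of polynomial size. If there are several pools and no job may be split between them, the best possible ratio is 2, by Zhuk [8] and Jansen and Trystram [9]. Faster algorithms for identical pools appear in [10].

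Fotakis, Matuschke and Papadigenopoulos [11, 12] let the speed of a job depend on its set of machines. Their speeds are subadditive and unaffected by other jobs. Neither property holds here.

We borrow several ideas. Splitting an LP solution by a threshold into two kinds of assignment follows [11, 12]. Theorem 1 adapts the known hardness argument for several pools [8]. Lemma 8 is the Garey–Graham argument. The long, medium and short classes of Section 7, with a dynamic program for the long jobs, are standard and appear in [7].

## 3 Ring-All-Reduce and Two Packing Tools: A Primer

**1) Ring-All-Reduce:** In each iteration, $G$ workers on a ring sum their gradients of size $m$. Each worker sends $2m(G-1)/G$ data, at a pace set by the slowest link [13].

**2) Assignment Rounding:**

**Fact A** (Lenstra, Shmoys and Tardos [14]). *Let sizes $a_{ji}\ge0$ be given on a set of allowed job–machine pairs. Suppose some $x\ge0$ on these pairs satisfies $\sum_i x_{ji}\ge1$ for each job and $\sum_j a_{ji}x_{ji}\le b_i$ for each machine. Then one can assign every job to an allowed machine in polynomial time so that, on each machine $i$, all jobs but at most one have total size at most $b_i$.*

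**3) Dynamic Storage Allocation:**

**Fact B** (Gergov [15]; see also [16]). *Let each job have an interval $W_j$ of integers and a height $h_j>0$, and put $\Lambda=\max_s\sum_{j:s\in W_j}h_j$. One can find intervals $[t_j,t_j+h_j)\subseteq[0,3\Lambda)$ in polynomial time that are disjoint whenever the corresponding $W_j$ intersect.*

## 4 System Model and Problem Formulation

### 4.1 System Model

We state the model of [1] in continuous time. Remark 1 treats time slots.

**1) Scheduling Model:** There are $S$ servers with capacities $O_1\ge\dots\ge O_S\ge1$. Put $O_s=0$ for $s>S$, $H(k)=O_1+\dots+O_k$ and $N=H(S)$. Job $j\in\mathcal J$ requests $G_j\le N$ GPUs, and $n_g=\max_jG_j$.

A schedule gives job $j$ a starting time and $y_{js}$ GPUs on each server $s$, with $\sum_sy_{js}=G_j$. The job keeps them until it finishes, and no capacity may be exceeded. Its *span* $q_j$ is the number of servers it uses. It is *local* if $q_j=1$ and *spread* otherwise.

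**2) Communication Contention Modeling:** The contention $p_j(t)$ of a spread job is the largest number of spread jobs, itself included, running at time $t$ on one of its servers. A local job has $p_j(t)=0$.

**3) Completion Time Modeling:** With span $q$ and contention $p$, one iteration takes time
$$\tau_j=\frac{V_j}{B(p)}+\frac{V_j}{2C}+\xi_2q+\Delta_j,\qquad V_j=\frac{2m_j(G_j-1)}{G_j}.$$
Here $m_j$ is the gradient size, $C$ the reduction speed, $\xi_2>0$ the overhead per server and $\Delta_j$ the time to compute a gradient. The bandwidth is $B(0)=b^i$ inside a server. For $p\ge1$ it is $B(p)=b^e/f(\xi_1p)\le b^i$, where $f$ is increasing and $\xi_1>0$.

Multiplying by the number of iterations gives the *length*
$$\ell_j(q,p)=\alpha_j(p)+\beta_jq,\qquad 0\le\alpha_j(0)\le\alpha_j(1)\le\cdots,\quad\beta_j>0.\tag{1}$$
Job $j$ progresses at rate $1/\ell_j(q_j,p_j(t))$ and finishes when its progress reaches 1. Our algorithms use only the form (1).

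Write $\ell_j(1)=\ell_j(1,0)$, and $\ell_j(q)=\ell_j(q,1)$ for $q\ge2$. This is the running time when no other job interferes, and it increases with $q$. The least possible span is $q_j^0=\min\{k:H(k)\ge G_j\}$, and the least possible running time is $\ell_j^0=\ell_j(q_j^0)$.

### 4.2 Problem Statement

RAR-DDLS asks for a schedule of minimum makespan $T^*$. In the analysis we fix an optimal schedule. The symbols $y_{js}$, $q_j$ and $p_j(t)$ then refer to it, and $d_j$ is the running time of job $j$ in it. Thus
$$\ell_j^0\le\ell_j(q_j)\le d_j\le T^*,\qquad \sum_jy_{js}d_j\le O_sT^*.\tag{2}$$

**Remark 1.** In [1], time is slotted and a job performs $\lfloor1/\tau_j\rfloor$ iterations per slot. Such a schedule stays feasible in continuous time. Conversely, suppose that $1/\tau_j\ge\nu$ and $\ell_j^0\ge\nu$ always hold, for an integer $\nu\ge1$. Stretch a continuous schedule by $1+3/\nu$, and run each job only in the slots inside its stretched interval. Contention does not rise. A job loses progress at most $2/\nu$ at its ends, and the floor keeps at least a fraction $\nu/(\nu+1)$ of the rest. So every job finishes, and our ratios carry over with the factor $1+3/\nu$.

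If jobs can be shorter than a slot, first add 1 to each $\alpha_j(p)$. A slotted schedule stretched by 2 is feasible for these lengths, since $2/(\ell+1)\ge\min\{1,1/\ell\}$. Hence the factor is at most 8 whenever jobs perform at least one iteration per slot.

## 5 Solution Approach

**1) Basic Idea:** Our general algorithm never lets two spread jobs share a server, so its running times are known exactly. A job runs either in a *block*, a group of servers scheduled greedily, or in its *window*, a fixed interval of servers. A linear program chooses among these options.

Some constant loss is unavoidable.

**Theorem 1.** *Unless P = NP, no polynomial-time algorithm for RAR-DDLS has ratio below 2, even for identical servers with capacities written in unary.*

*Proof.* Take an instance of the strongly NP-hard problem 3-Partition: $3S$ integers in $(O/4,O/2)$ with sum $SO$. After doubling all numbers, each is at least 2. Use them as job sizes on $S$ servers of capacity $O$. Choose the $m_j$ so that all $V_j$ are equal, and make all other job parameters equal. All jobs then have the same local length, which we scale to 1. Take $b^e$ so small that $\ell_j(2)\ge2$.

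A 3-partition gives makespan 1. Conversely, in a schedule of makespan below 2, every job is local and starts before time 1. All jobs therefore run together at the latest starting time, which yields a 3-partition. ∎

**2) Blocks:** Let $k_0=1$. While $k_i<S$, let $k_{i+1}$ be the least $k$ with $H(k)\ge2H(k_i)$, or $S$ if there is none. Block 0 is $\{1\}$, and block $i\ge1$ is $\{k_{i-1}+1,\dots,k_i\}$. Let $N_i$ be the capacity of block $i$, and put
$$\ell_{ji}=\ell_j(\lceil G_j/O_{k_i}\rceil).$$

**3) Windows:** Call job $j$ *oversized* if $G_j>O_1$. Such a job has $q_j^0\ge2$. Put
$$Q_j=q_j^0+\lfloor\ell_j^0/(2\beta_j)\rfloor.$$
Let $a_j$ be the largest index $a$ with
$$H(a)\le G_j\quad\text{and}\quad O_a+\dots+O_{a+Q_j-1}\ge G_j.\tag{3}$$
It exists because $a=1$ qualifies and no $a>S$ does. The window $W_j$ is the shortest interval of servers that starts at $a_j$ and has capacity at least $G_j$. Its length satisfies
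$$h_j:=\ell_j(|W_j|)\le\ell_j(Q_j)\le\tfrac32\ell_j^0.\tag{4}$$

**4) Problem Reformulation:** For a target $T$, the program LP($T$) has a variable $x_{ji}\ge0$ whenever $G_j\le N_i$ and $\ell_{ji}\le6T$. It also has a variable $z_j\ge0$ for each oversized job. Absent variables count as zero. The constraints are
$$z_j+\sum_ix_{ji}\ge1\quad\text{for each job }j,\tag{5}$$
$$\sum_jG_j\ell_{ji}x_{ji}\le6N_iT\quad\text{for each block }i,\tag{6}$$
$$\sum_{j:s\in W_j}h_jz_j\le48T\quad\text{for each server }s.\tag{7}$$

**5) Algorithm Description:**

> **Algorithm 1: Blocks and Windows.**
> 1. Solve LP($T$) for the least feasible $T$.
> 2. Schedule the jobs with $z_j\ge3/4$ on their windows, using Fact B.
> 3. Assign the other jobs to blocks by applying Fact A to $4x$, with sizes $G_j\ell_{ji}$.
> 4. After the window jobs finish, run all blocks in parallel. Each block first runs its exceptional job from Fact A alone, and then runs its other jobs by Algorithm 2.

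> **Algorithm 2: Largest Job First in a Block.** Take the jobs in nonincreasing order of size. Start job $j$ at the first time, not before the previous start, at which a rule below applies. Prefer rule (a).
>
> (a) If an unreserved server has $G_j$ free GPUs, run the job there.
>
> (b) If the idle servers have total capacity at least $G_j$, choose an inclusion-minimal subset with this property. Run the job on it, and reserve these servers until the job ends.

## 6 Performance Analysis

The analysis has three steps:

1. Lemmas 2 and 3 describe the blocks and bound their makespan.
2. Lemma 4 bounds the overlap of the windows.
3. Lemma 5 shows that LP($T^*$) is feasible.

Put $\pi(1)=0$, and $\pi(s)=i-1$ for a server $s$ in block $i\ge1$. We will move the work that the optimal schedule does on server $s$ to block $\pi(s)$.

**Lemma 2 (Block Capacities).** *Let $i=\pi(s)$. Then $O_{k_i}\ge O_s$, $N_i\ge O_1$ and $H(s)\le5N_i$. The servers that $\pi$ maps to $i$ have total capacity at most $3N_i$.*

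*Proof.* The case $S=1$ is trivial, so let $S\ge2$. Then block $i$ is not the last block. Since $k_i\le s$, we have $O_{k_i}\ge O_s$. The construction gives $N_i\ge H(k_i)/2$ and $N_i\ge O_1$. Also $H(k_{i+1}-1)<2H(k_i)$, so
$$H(s)\le H(k_{i+1})<2H(k_i)+O_1\le5N_i.$$
For $i\ge1$, the capacity mapped to $i$ is $N_{i+1}<H(k_i)+O_1\le3N_i$. For $i=0$, it is $H(k_1)<3N_0$. ∎

**Lemma 3 (Block Makespan).** *On block $i$, Algorithm 2 finishes any set of jobs with $G_j\le N_i$ within time $3\sum_jG_j\ell_{ji}/N_i+\max_j\ell_{ji}$.*

*Proof.* A set reserved under rule (b) has at most $\lceil G_j/O_{k_i}\rceil$ servers, by minimality. So every job runs for time at most $\ell_{ji}$. Each reserved server has capacity below $G_j$, as rule (a) did not apply. By minimality again, the set has capacity below $2G_j$.

Consider a time before the last start. Let $j$ be the next job and $U$ the number of busy GPUs. Some job is running, and all running jobs have size at least $G_j$, so $U\ge G_j$.

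Every reserved set is more than half busy. So is every other non-idle server, since it has at least $G_j$ busy GPUs and fewer than $G_j$ free ones. The idle servers have total capacity below $G_j$. Hence $N_i<2U+G_j\le3U$, and the last job starts by time $3\sum_jG_j\ell_{ji}/N_i$. ∎

Call server $s$ *tight* for job $j$ if $N_{\pi(s)}<G_j$. Work on a tight server cannot be moved to block $\pi(s)$, so we send it to the window. Let
$$\theta_j=\sum_{s\text{ tight for }j}y_{js}/G_j.$$
By Lemma 2, only oversized jobs can have $\theta_j>0$.

**Lemma 4 (Window Load).** *Every server $s$ satisfies $\sum_{j:s\in W_j}\theta_jh_j\le36T^*$.*

*Proof.* Fix $s$ and put $M=H(s)$. We consider only jobs with $s\in W_j$. Let $r_j=d_j/\ell_j^0\ge1$. Number the GPUs $1,\dots,N$ in server order. We need three observations.

*(i) $G_j>M/2$.* The servers $a_j,\dots,s-1$ have total capacity below $G_j$, and $O_s\le O_{a_j}$. Hence $M<H(a_j)+G_j\le2G_j$.

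*(ii) A GPU on a server tight for $j$ has number below $5G_j$.* This follows from Lemma 2.

*(iii) If $G_j>2M$, then job $j$ holds at most $2r_jM$ GPUs numbered above $G_j+M$.* To see this, write $a=a_j$ and $Q=Q_j$. We have $H(a+1)\le2H(a)\le2M<G_j$. So $a+1$ violates the second condition in (3), which gives
$$H(a+Q)<G_j+H(a)\le G_j+M.$$
Since $H(q_j^0)\ge G_j$, it follows that
$$(a+Q-q_j^0)\,O_{a+Q}\le H(a+Q)-H(q_j^0)<M.$$
The first factor exceeds $\ell_j^0/(2\beta_j)$, so $O_{a+Q}<2\beta_jM/\ell_j^0$. GPUs numbered above $G_j+M$ lie on servers after $a+Q$. The job uses $q_j\le d_j/\beta_j$ servers, so it holds at most $q_jO_{a+Q}\le2r_jM$ such GPUs.

We claim that at every time of the optimal schedule,
$$\sum_{j\text{ running}}\theta_j/r_j\le24.\tag{8}$$

First consider the running jobs with $G_j\le4r_jM$. Charge $1/(G_jr_j)$ to each GPU that $j$ holds on a tight server. These charges sum to $\theta_j/r_j$. Each is at most $\psi(G_j)$, where
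$$\psi(v)=\min\{1/v,\ 4M/v^2\}$$
is decreasing. By (i) and (ii), GPU number $u$ is charged at most $\psi(\max\{M/2,u/5\})$. The total charge is therefore at most
$$\int_0^\infty\psi(\max\{M/2,u/5\})\,du=5\left(1+\int_{M/2}^{4M}\frac{dv}v+\int_{4M}^\infty\frac{4M}{v^2}\,dv\right)=5(2+\ln8)<20.4.$$

Next list the running jobs with $G_j>4r_jM$ as $1,2,\dots$ in nondecreasing order of size. By (iii), job $k$ holds at least $G_k-2r_kM>2r_kM$ GPUs numbered at most $G_k+M$. Counting these GPUs for jobs $1,\dots,k$ gives
$$2M\sum_{i<k}r_i+G_k-2r_kM\le G_k+M.$$
With $R_k=r_1+\dots+r_k$, this says $r_k\ge R_{k-1}-\frac12$. Hence $R_k-\frac12\ge2(R_{k-1}-\frac12)$. As $R_2\ge2$, we get $r_k\ge\frac32\cdot2^{k-3}$ for $k\ge3$. These jobs contribute at most $\sum_k1/r_k\le2+\frac43$, which proves (8).

Finally, (4) gives $\theta_jh_j\le\frac32d_j\theta_j/r_j$. Integrating (8) over $[0,T^*]$ completes the proof. ∎

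**Lemma 5 (Feasibility).** *LP($T^*$) is feasible.*

*Proof.* Put $\lambda_{js}=\ell_j(\lceil G_j/O_s\rceil)$. We first show that
$$\sum_s\frac{y_{js}}{G_j}\lambda_{js}\le\frac32d_j.\tag{9}$$
For a local job, the left side equals $d_j$. For a spread job, use $\lambda_{js}\le\alpha_j(1)+\beta_j(G_j/O_s+1)$ and $\sum_sy_{js}/O_s\le q_j$. The left side is then at most $\alpha_j(1)+\beta_j(q_j+1)\le\frac32\ell_j(q_j)$, because $q_j\ge2$.

Set $z_j=\frac43\theta_j$, so that (7) follows from Lemma 4. Set
$$x_{ji}=\sum_s\frac{y_{js}}{G_j}\cdot\frac{2d_j}{\lambda_{js}},$$
summing over the servers $s$ with $\pi(s)=i$ that are not tight for $j$ and have $\lambda_{js}\le6d_j$. Each such server gives $G_j\le N_i$ and, by Lemma 2, $\ell_{ji}\le\lambda_{js}\le6T^*$. So only existing variables are positive. By (2) and Lemma 2,
$$\sum_jG_j\ell_{ji}x_{ji}\le2\sum_{s:\pi(s)=i}\sum_jy_{js}d_j\le6N_iT^*,$$
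which is (6).

For (5), write $v_s=\lambda_{js}/d_j$. Server $s$ contributes $y_{js}/G_j$ times a coefficient. The coefficient is $\frac43$ if $s$ is tight. Otherwise it is $2/v_s$ when $v_s\le6$ and zero when $v_s>6$. In every case it is at least $\frac43-\frac29v_s$, since $2/v+2v/9\ge\frac43$ for all $v>0$. By (9), the left side of (5) is at least $\frac43-\frac29\cdot\frac32=1$. ∎

**Theorem 6 (Approximation Ratio).** *On every instance of RAR-DDLS, Algorithm 1 returns a schedule of makespan at most $276\,T^*$.*

*Proof.* By Lemma 5, the algorithm uses some $T\le T^*$.

By (7), the window jobs put total length at most $\frac43\cdot48T=64T$ on each server. Fact B schedules them within $192T$, and no two use a server at the same time.

Every other job has $\sum_i4x_{ji}\ge1$. So Fact A applies with $b_i=24N_iT$. The exceptional job of a block takes at most $6T$. By Lemma 3, the block's other jobs take at most $72T+6T$. The total is at most $192T+84T=276T$. ∎

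**Remark 2.** Returning the better of this schedule and a list schedule gives ratio $\min\{276,2\varphi\}$. For $n_g\ge2$, this never exceeds the bound stated in [1]. For identical servers, we may instead treat the whole cluster as one block. Each job then runs for time $\ell_j^0$, so the proof of Lemma 3 and (2) give ratio 4, using only the job sizes.

**Theorem 7 (Polynomial Running Time).** *Algorithm 1 runs in polynomial time, even when capacities and job sizes are written in binary.*

*Proof.* There are $O(\log S)$ blocks, and each window is found by scanning the servers. The set of variables of LP($T$) changes only at the values $\ell_{ji}/6$. For each $v$ among these values and 0, keep the variables present at $T=v$ and minimize $T\ge v$ subject to (5)–(7). This is a linear program, and the best of these solutions gives the least feasible $T$. Facts A and B and Algorithm 2 take polynomial time. ∎

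## 7 An Approximation Scheme for Bounded Servers

To approach ratio 1, a schedule must use contention where it pays. Fix integers $c$ and $g$, and fix $\varepsilon\le\min\{1/2,1/c^2\}$ with $1/\varepsilon$ an integer. In this section we assume
$$O_1\le c,\qquad n_g\le\max\{g,\varepsilon N\}.$$
We may enlarge $g$ so that $g\ge c/\varepsilon$. Call a job *small* if $G_j\le g$ and *large* otherwise. Large jobs are always spread, and they exist only if $n_g\le\varepsilon N$. The notation $O_c(\cdot)$ hides factors that depend only on $c$. We scale time so that the target makespan is 1.

**1) Deferred Jobs:** Let $S_o$ be the number of servers of capacity $o$. Give a set $X$ of servers the weight $w(X)=\sum_{s\in X}1/S_{O_s}$. The whole cluster weighs at most $c$.

The *deferral cost* $\sigma_j$ is the minimum of $w(X)\ell_j(|X|)$ over the sets $X$ that have capacity at least $G_j$ and satisfy $\ell_j(|X|)\le c\varepsilon$. It is infinite if there is no such set. We compute it by enumerating the number of servers of each capacity.

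**Lemma 8 (Deferred Makespan).** *Jobs of finite total deferral cost $\sigma$ can be scheduled in polynomial time with makespan at most $2\max\{c\varepsilon,\sigma\}$.*

*Proof.* Let job $j$ request, for time $\ell_j(|X|)$, as many whole servers of each capacity as its minimizing set $X$ contains. Grant requests greedily whenever possible. Let $\Theta$ be the finishing time and $R(t)$ the weight reserved at time $t$.

Suppose $\Theta>2c\varepsilon$, and let $t<\Theta/2$. Some request is active at time $t+\Theta/2$. It began after $t$, so it did not fit at $t$. Hence, for some capacity $o$, this request and the reservations at time $t$ together need more than $S_o$ servers. So $R(t)+R(t+\Theta/2)>1$. Integrating gives $\sigma\ge\Theta/2$. ∎

**2) Plans:** Let $K$ be a constant, put $\eta=1/K$, and take $K$ consecutive *phases* of length $(1+5\varepsilon)\eta$ each.

A *piece* $(y,I,P)$ consists of $y\le c$ GPUs on one server during an interval $I$ of phases, with a contention cap $P:I\to\{0,\dots,c\}$. The cap is either identically zero or everywhere positive. In the second case the piece is *spread*. A multiset of pieces is *realizable* if the pieces can be put on servers so that, in every phase:

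- no capacity is exceeded, and
- the number of spread pieces on a server is at most the cap of each of them.

A job that runs inside one piece of cap $p=0$, or inside $q$ pieces of cap $p\ge1$, progresses at rate at least $1/\ell_j(q,p)$, where $q=1$ in the first case.

Jobs of short duration will share pieces, grouped into units. A *unit* of *kind* $\kappa=(p,Y)$ is a bundle of one-phase pieces with cap $p$ and multiset of sizes $Y$. There are two families of kinds.

- A *small kind* has $\sum Y\le g$, with $p=0$ exactly when $|Y|=1$. A small job with $G_j=\sum Y$ may use it. The job needs $u_{j\kappa}=1$ unit for time $\ell_{j\kappa}=\ell_j(|Y|,p)$.
- A *large kind* has $Y=\{y\}$ and $p\ge1$. Any large job may use it. The job needs $u_{j\kappa}=\lceil G_j/y\rceil$ units for time $\ell_{j\kappa}=\ell_j(u_{j\kappa},p)$.

The number $D$ of kinds depends only on $c$ and $g$, and at most $c^2$ kinds are large.

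A *plan* has a *queue* for each phase $k$ and kind $\kappa$. The queue owns $n_{k\kappa}\ge0$ units, plus $n_g$ spare units if $\kappa$ is large and $n_{k\kappa}>0$. Each job has one of three roles.

1. It owns $q$ pieces of total size $G_j$ with common $I$ and $P$, where $q=1$ if $P\equiv0$, and $\eta\sum_{k\in I}1/\ell_j(q,P(k))\ge1-\varepsilon$.
2. It joins a queue of a kind it may use, with $n_{k\kappa}>0$ and $\ell_{j\kappa}\le\varepsilon\eta$. Its *work* there is $u_{j\kappa}\ell_{j\kappa}$.
3. It is deferred.

All pieces together must be realizable. In each queue, the works, each rounded down to a multiple of $\varepsilon\eta/|\mathcal J|$, must sum to at most $(1+3\varepsilon)\eta n_{k\kappa}$. The *cost* of the plan is the total deferral cost of its deferred jobs.

**Lemma 9 (Computing a Plan).** *A plan of minimum cost can be found in polynomial time. A plan of finite cost $\sigma$ yields a schedule of makespan at most $1+5\varepsilon+2\max\{c\varepsilon,\sigma\}$.*

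*Proof.* There are constantly many types of pieces, and a realizable multiset has at most $KN$ pieces, where $N\le cS$. Each server has constantly many possible contents. So a dynamic program over the servers lists all realizable vectors of piece counts.

Enumerate the numbers $n_{k\kappa}\le N$ and run a second dynamic program over the jobs, minimizing cost. Its state records the counts of the pieces owned by jobs and the rounded work in each queue. There are polynomially many states and polynomially many choices per job. Keep the best final state that meets the conditions of a plan.

Jobs in role 1 finish because $(1+5\varepsilon)(1-\varepsilon)\ge1$. Run each queue greedily in its phase. While a job waits, at least $n_{k\kappa}$ units are occupied. The true work is at most $(1+4\varepsilon)\eta n_{k\kappa}$. So all jobs of the queue start within time $(1+4\varepsilon)\eta$ and finish inside the phase. Append the deferred jobs by Lemma 8. ∎

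**3) Existence of a Cheap Plan:**

**Lemma 10 (Plan Cost).** *There are $1/\varepsilon$ values of $K$, depending only on $c$, $g$ and $\varepsilon$, with the following property. If $T^*\le1$, then one of them admits a plan of cost $O_c(\varepsilon)$.*

*Proof.* Given $\delta>0$, we will choose $\eta=1/K$ small in terms of $c,g,\varepsilon,\delta$, and then $\mu=\mu(\delta)<\delta$ small in terms of these and $\eta$. Put $\delta_0=\varepsilon$ and $\delta_{i+1}=\mu(\delta_i)$.

*Step 1: Medium jobs.* Let $X_j$ be the set of servers of job $j$ in the optimal schedule, and put $b_j=\ell_j(q_j)\le d_j$. A server hosts at most $c$ jobs at once, so $\sum_jw(X_j)b_j\le c^2$. Also $\sigma_j\le w(X_j)b_j$ whenever $b_j\le\varepsilon$.

Hence, for some $0\le i<1/\varepsilon$, the jobs with $\delta_{i+1}<b_j\le\delta_i$ have total deferral cost at most $c^2\varepsilon$. Defer them, and set $\delta=\delta_i$. Call a job *long* if $b_j>\delta$ and *short* if $b_j\le\mu$.

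*Step 2: Long jobs.* Cut $[0,1)$ into $K$ cells of length $\eta$. Choose a time $t_k$ in cell $k$, uniformly and independently. For a long job $j$, let $I_j$ index the cells inside its running interval. Call the job *unlucky* if
$$\eta\sum_{k\in I_j}\frac1{\ell_j(q_j,p_j(t_k))}<1-\varepsilon.$$
Its rate is at most $1/\delta$, so it makes progress at least $1-2\eta/\delta$ in the cells $I_j$. With any one term omitted, the left side has mean at least $1-3\eta/\delta$ and variance at most $\eta/\delta$. Take $\eta\le\varepsilon\delta/6$. By Chebyshev's inequality, for every $k$,
$$\Pr[j\text{ is unlucky}\mid t_k]\le\frac{4\eta}{\delta\varepsilon^2}.\tag{10}$$

View the short jobs running at a time $t$ as holding units of cap $p_j(t)$. A small job holds one unit, namely its whole placement. A large job holds one unit on each of its servers.

Put into phase $k$ the long jobs with $k\in I_j$ and the units held at time $t_k$, all on their original servers. Then delete each unit that shares a server with an unlucky job of that phase.

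Give each long job one piece on each of its servers, with interval $I_j$. An unlucky job gets as its cap $P(k)$ the minimum of $p_j(t)$ over cell $k$. Every other long job gets $P(k)=p_j(t_k)$.

The pieces of phase $k$ come from jobs that run together at time $t_k$. So the capacities and the caps $p_j(t_k)$ are respected. The servers of an unlucky job now hold only long jobs that run throughout cell $k$, so its cap is respected too. Thus the pieces are realizable. Every long job qualifies for role 1: for an unlucky job, the required sum is at least $1-2\eta/\delta$.

*Step 3: Most units survive.* Give each large kind the weight $w_\kappa=1/N$. Give a small kind $(p,Y)$ the least weight of a set of $|Y|$ servers with capacity at least $\sum Y$. We ignore kinds that do not occur for a positive time.

Let $n_\kappa(t)$ count the units of kind $\kappa$ held at time $t$, and put $A_\kappa=\int_0^1n_\kappa(t)\,dt$. A unit weighs no more than its servers, and each server meets at most $c$ units. Hence
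$$\sum_\kappa w_\kappa n_\kappa(t)\le c^2.\tag{11}$$

Let $n'_{k\kappa}$ count the surviving units. The sum $w_\kappa\eta\sum_kn_\kappa(t_k)$ has mean $w_\kappa A_\kappa$ and, by (11), standard deviation at most $c^2\sqrt\eta$. A unit of phase $k$ shares servers with at most $gc$ long jobs of that phase, and $t_k$ determines which. So (10) and (11) give
$$\mathbb E\sum_\kappa w_\kappa\Big(A_\kappa-\eta\sum_kn'_{k\kappa}\Big)^+\le Dc^2\sqrt\eta+\frac{4gc^3\eta}{\delta\varepsilon^2}.$$
Choose $\eta$ so that the right side is at most $\varepsilon$, and fix an outcome that does no worse than the expectation.

Set $n_{k\kappa}=n'_{k\kappa}$ for small kinds and $n_{k\kappa}=(n'_{k\kappa}-n_g)^+$ for large kinds. This provides the spare units. Since $n_g\le\varepsilon N$ when large jobs exist,
$$\sum_\kappa w_\kappa\Big(A_\kappa-\eta\sum_kn_{k\kappa}\Big)^+\le(1+c^2)\varepsilon.\tag{12}$$

*Step 4: A fractional assignment of the short jobs.* Let $a_{j\kappa}$ be the contribution of short job $j$ to $A_\kappa$. Assign to kind $\kappa$ the fraction
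$$x_{j\kappa}=\frac{(1+3\varepsilon)\,a_{j\kappa}}{u_{j\kappa}\ell_{j\kappa}}.$$

We claim that $\sum_\kappa x_{j\kappa}\ge1$. For a small job, $\sum_\kappa a_{j\kappa}/\ell_{j\kappa}$ is its total progress, which is 1. For a large job, $\lceil G_j/y\rceil\le(1+\varepsilon)G_j/y$, and $(1+\varepsilon)^2\le1+3\varepsilon$. So while its contention is $p$, the sum $\sum_\kappa x_{j\kappa}$ accrues at rate at least
$$\sum_{s\in X_j}\frac{y_{js}}{G_j}\cdot\frac1{\alpha_j(p)+\beta_jG_j/y_{js}}\ge\frac1{\alpha_j(p)+\beta_jq_j},$$
by Jensen's inequality. The right side is its rate of progress, which proves the claim.

Next we show that whenever $a_{j\kappa}>0$,
$$\sigma_j\le c^4w_\kappa u_{j\kappa}b_j\qquad\text{and}\qquad b_j\le c\,\ell_{j\kappa}.\tag{13}$$
For a small job, the definitions give $\sigma_j\le w_\kappa b_j$ and $b_j\le\ell_{j\kappa}$.

For a large job, the most common capacity has at least $N/c^2\ge G_j$ servers. Any $G_j$ of them weigh at most $c^2G_j/N\le c^3w_\kappa u_{j\kappa}$. Both $q_j$ and $u_{j\kappa}$ lie in $[G_j/c,G_j]$. So $\ell_j(G_j)\le cb_j\le c\varepsilon$ and $b_j\le\ell_j(G_j)\le c\,\ell_{j\kappa}$. This proves (13).

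By (13), deferring the fraction $x_{j\kappa}$ costs at most $3c^4w_\kappa a_{j\kappa}b_j/\ell_{j\kappa}$. First defer all fractions with $\ell_{j\kappa}>\varepsilon\eta$. By (11), this costs at most $3c^6\mu/(\varepsilon\eta)$. Then defer the share $(1-\eta\sum_kn_{k\kappa}/A_\kappa)^+$ of each remaining fraction of kind $\kappa$. By (12) and (13), this costs at most $3c^5(1+c^2)\varepsilon$.

The remaining work of kind $\kappa$ is at most $(1+3\varepsilon)\eta\sum_kn_{k\kappa}$. Divide it among the phases in proportion to $n_{k\kappa}$. All queue bounds now hold.

*Step 5: Rounding.* Scale down the fractions of each job so that they sum to 1. They solve a linear program with one equation per short job and at most $KD$ queue constraints. Take a vertex of minimum deferral cost. It splits at most $KD$ jobs. Defer these, at a cost of at most $w(X_j)b_j\le c\mu$ each.

Finally, choose $\mu$ so that $3c^6\mu/(\varepsilon\eta)+KDc\mu\le\varepsilon$. The resulting plan has cost $O_c(\varepsilon)$. ∎

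**Theorem 11 (Approximation Scheme).** *For every integer $c$ and every $\varepsilon_0>0$ there is a $\gamma>0$ such that the following holds for each fixed $g$. A deterministic polynomial-time algorithm has ratio $1+\varepsilon_0$ on all instances with $O_1\le c$ and $n_g\le\max\{g,\gamma N\}$.*

*Proof.* We have $\max_j\ell_j^0\le T^*\le\sum_j\ell_j^0$. Try targets in a geometric sequence of ratio $1+\varepsilon$ that covers this range. One of them lies in $[T^*,(1+\varepsilon)T^*]$. For each target and each $K$ from Lemma 10, apply Lemma 9, and return the best schedule found. Its makespan is $(1+O_c(\varepsilon))T^*$. Choose $\varepsilon$ small in terms of $c$ and $\varepsilon_0$, and put $\gamma=\varepsilon$. ∎

**Remark 3.** The case $c=g=1$ is makespan scheduling on identical machines, which is strongly NP-hard. So this class has neither a polynomial-time exact algorithm nor a fully polynomial scheme unless P = NP.

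## 8 Conclusion

RAR-DDLS can be approximated within an absolute constant, whatever the job sizes, server capacities and cost of contention. With bounded servers and jobs that are bounded or small relative to the cluster, it can be approximated arbitrarily well. Both results are worst-case guarantees: the constant 276 is unlikely to be tight, and the scheme has a very large exponent. It remains open to locate the best general ratio between 2 and 276, and to remove the condition on job sizes from Theorem 11.
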